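# Vanishing proximal parameters for equilibrium problems: a gap between finite and infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity proximal method for a common solution of a monotone equilibrium problem and a nonexpansive fixed point problem. For nonincreasing proximal parameters $r_n>0$ and nonincreasing weights $\alpha_n\to0$ with $\sum\alpha_n=\infty$, we determine exactly when the method converges to the viscosity solution of every consistent problem. In finite dimension at least two, certain local arithmetic means of $1+r_n^2/\alpha_n$ must tend to infinity. In infinite dimension, the corresponding harmonic means must do so. Consequently, there are explicit parameters which work in every $\mathbb R^d$, but for which the iterates of a problem in $\ell^2$ have no weak limit.

## 1. Introduction and preliminaries

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. For $\phi:C\times C\to\mathbb R$, we write $EP(\phi)$ for the set of $x\in C$ such that $\phi(x,y)\ge0$ for all $y\in C$. We impose the usual conditions:

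- (A1) $\phi(x,x)=0$;
- (A2) $\phi(x,y)+\phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- (A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**A special example.** Let $H=\mathbb C\oplus H'$, where $\mathbb C$ is regarded as the real plane, and put $\mathbf e=(1,0)$. On $C=H$ define
$$\phi(x,y)=\langle Ax,y-x\rangle,\qquad A(z,\xi)=(iz,0).\tag{1.1}$$
This is a bilinear saddle point problem in two real variables. It satisfies (A1)–(A4), and $EP(\phi)=\{0\}\oplus H'$. All our counterexamples use this functional.

Let $T:C\to H$ be nonexpansive, with fixed point set $F(T)$, and suppose that $\Omega=F(T)\cap EP(\phi)\ne\emptyset$. Let $f:H\to H$ be a contraction with constant $\kappa<1$, and let $x_*$ be the unique point with $x_*=P_\Omega f(x_*)$. Given $x_0\in H$, consider
$$\begin{cases}\phi(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\[4pt] x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)Tu_n,\end{cases}\tag{1.2}$$
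where $u_n\in C$. We always assume that
$$r_n>0,\qquad \alpha_n\in(0,1],\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty.$$
The parameters are called *admissible in $H$* if $x_n\to x_*$ for every choice of $C,\phi,T,f,x_0$ as above.

Takahashi and Takahashi [8] introduced this method with $f(x_n)$ in place of $f(u_n)$. Theorem 2.1 of [6] proves admissibility when
$$\alpha_n/\alpha_{n+1}\to1,\qquad\sum|r_{n+1}-r_n|<\infty,\qquad\inf r_n>0.$$
The closest work on removing the last condition is due to Sulaver [7]. For strongly quasi-nonexpansive $T$ with $I-T$ demiclosed at zero, it is shown there that the method of [8] converges if
$$\sum_{\{n:\ r_n^2\le B\alpha_n\}}\alpha_n<\infty\quad\text{for every }B>0.\tag{1.3}$$
A planar example in [7] shows failure when $\alpha_n/r_n^2$ has a positive limit. These results settle power laws. They give no characterization when the ratio oscillates, which can happen even if both sequences decrease.

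Our purpose is to find the exact condition for monotone parameters. It turns out that no finite dimensional example can detect it.

Write $\alpha(I)=\sum_{n\in I}\alpha_n$. By a *window sequence* we mean finite intervals of integers $I_j$ with
$$\min I_j\to\infty,\qquad0<\inf_j\alpha(I_j)\le\sup_j\alpha(I_j)<\infty.$$
We consider two conditions, each required for every window sequence:
$$\text{(AM)}\quad\sum_{n\in I_j}r_n^2\to\infty;\qquad\qquad\text{(HM)}\quad\sum_{n\in I_j}\frac{\alpha_n^2}{\alpha_n+r_n^2}\to0.$$
They say that the arithmetic mean, respectively the harmonic mean, of $1+r_n^2/\alpha_n$ over $I_j$, with weights $\alpha_n$, tends to infinity. Thus (HM) implies (AM). By splitting the sum, one sees that (HM) is equivalent to
$$\alpha\big(\{n\in I_j:r_n^2\le B\alpha_n\}\big)\to0\quad\text{for every }B>0\text{ and every window sequence}.\tag{1.4}$$
In particular, (1.3) implies (HM).

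We prove that, for nonincreasing $\{\alpha_n\}$ and $\{r_n\}$, admissibility is equivalent to (AM) if $2\le\dim H<\infty$, and to (HM) if $\dim H=\infty$. The main work is to construct a counterexample for every such pair of sequences that violates (HM). We do not claim that (HM) is necessary without monotonicity.

The device of prescribing an orbit that moves through new orthogonal directions and then extending the mapping goes back to Genel and Lindenstrauss [5]; see Bauschke and Tung [2] for a recent construction along a curve. Our convergence proof uses the averaging argument of Baillon [1].

We need the following lemmas.

**Lemma 1.1** [3, 4]. *For $r>0$ and $x\in H$ there is a unique $u=T_rx\in C$ such that $\phi(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=EP(\phi)$ is closed and convex.*

For (1.1) we have $T_r(z,\xi)=(z/(1+ir),\xi)$.

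**Lemma 1.2** [3; 6, proof of Theorem 2.1]. *If $p\in C$ and $\phi(y,p)\le0$ for all $y\in C$, then $p\in EP(\phi)$.*

**Lemma 1.3** (Kirszbraun–Valentine [9]). *Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 1.4.** *The sequences in (1.2) are bounded, and for every window sequence*
$$\sup_j\sum_{n\in I_j}\|x_n-u_n\|^2<\infty.\tag{1.5}$$
*Moreover, $x_n\to x_*$ provided that every window sequence satisfies*
$$\limsup_j\sum_{n\in I_j}\alpha_n\langle f(x_*)-x_*,x_{n+1}-x_*\rangle\le0.\tag{1.6}$$

**Proof.** Translate so that $x_*=0$, and put $a=f(0)$ and $s_n=\|x_n\|^2$. Boundedness follows from
$$\|u_n\|\le\|x_n\|,\qquad\|x_{n+1}\|\le(1-(1-\kappa)\alpha_n)\|x_n\|+\alpha_n\|a\|.$$
By Lemma 1.1, $\|u_n\|^2\le s_n-\|x_n-u_n\|^2$. Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ with $y=\alpha_na$, and convexity of the squared norm, we get the standard estimate
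$$s_{n+1}\le(1-(1-\kappa^2)\alpha_n)s_n-(1-\alpha_n)\|x_n-u_n\|^2+2\alpha_n\langle a,x_{n+1}\rangle.\tag{1.7}$$
Summation gives (1.5). Also, $s_{n+1}\le s_n+M\alpha_n$ for some $M>0$.

Suppose that (1.6) holds and $s=\limsup s_n>0$. Choose $I_j=[p_j,q_j)$ with $q_j\to\infty$, $s_{q_j}\to s$ and $\alpha(I_j)\to s/(2M)$. Then $\liminf_j\min_{I_j}s_n\ge s/2$. Summing (1.7) yields the contradiction
$$0\le\liminf_j(s_{q_j}-s_{p_j})\le-(1-\kappa^2)s^2/(4M).\qquad\square$$

## 2. Main results

**Theorem 2.1.** *Let $\{\alpha_n\}$ and $\{r_n\}$ be nonincreasing, and suppose that (HM) fails. Let $H=\mathbb C\oplus H'$ be infinite dimensional, and let $\phi$ be given by (1.1). Then there are a nonexpansive $S:H\to H$ with $S0=0$ and a constant mapping $f$ such that, for $T=\frac19I+\frac89S$, we have $x_*=0$ and*
$$\limsup_{n\to\infty}\langle\mathbf e,x_n\rangle>0\quad\text{for every }x_0\in H.$$
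*In particular, $\{x_n\}$ does not converge weakly to a point of $EP(\phi)$. If (AM) holds, then $\{x_n\}$ has no weak limit.*

**Proof.** By (1.4), there are $B,L,\delta>0$ and a window sequence with
$$\alpha(I_j)\le L,\qquad\alpha\big(\{n\in I_j:r_n^2\le B\alpha_n\}\big)\ge\delta.$$
Call an index *bad* if $r_n^2\le B\alpha_n$. There are infinitely many bad indices, so $r_n\to0$.

We shall construct trajectories $y_{n+1}=TT_{r_n}y_n$ whose component along $\mathbf e$ is close to $1$ on a set of times of substantial weight. While $r_n$ is comparatively large, this part of the norm is stored in $H'$, where the resolvent does not reduce it.

*Claim.* There is $\Lambda\ge1$ with the following property. For every $\varepsilon>0$ and all large $j$, there are an interval $J\subset I_j$ and points $y_n\in\mathbb C\oplus L^2(0,\infty)$, $n\in J\cup(J+1)$, such that, with
$$v_n=T_{r_n}y_n,\qquad d_n=v_n-y_{n+1},$$
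the following hold:

- (a) $\|y_n\|\le2\Lambda$ and $\sum_{n\in J}\alpha_n\langle\mathbf e,y_{n+1}\rangle\ge\delta/4$;
- (b) $\|y_{n+1}-y_{m+1}\|^2+\frac18\|d_n-d_m\|^2\le\|v_n-v_m\|^2$ for $n,m\in J$;
- (c) $\|y_{n+1}-\lambda\mathbf e\|^2+\frac18\|d_n\|^2<\|v_n-\lambda\mathbf e\|^2$ for $n\in J$ and $\lambda\in[0,1]$;
- (d) for $n\in J$, $\|d_n\|\le\varepsilon$ and the first coordinate of $v_n$ is within $\varepsilon$ of $[0,1]$.

There are eight steps, of which the first six prove the claim. In those six steps we shift the indices so that $I_j=\{0,\dots,P-1\}$, and we take $J=\{n_0,\dots,P-1\}$. The letters $M,c$ denote positive constants that depend only on $B,L,\delta$ and may change from line to line. We choose $\Lambda$ large in terms of $B,L,\delta$, then $n_0$ large in terms of these and $\Lambda,\varepsilon$, and finally $j$ large. The last choice makes the shifted numbers $r_0$ and $n_0\alpha_0$ as small as we wish.

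**(I) A regular majorant of the weights.** For $t\ge1$ define $w(t)>0$ by
$$w(t)^2=t^{-6/5}+24B\sum_{k=1}^{P-1}\alpha_k\frac{\sqrt{k/t}}{k+t}.$$
The logarithmic derivative of each summand lies between $-3/(2t)$ and $-1/(2t)$. The fraction is at most $1/(2t)$ and has integral $\pi$ over $(0,\infty)$. Hence
$$(t/s)^{3/4}\le w(s)/w(t)\le(t/s)^{1/4}\qquad(s\ge t),\tag{2.1}$$
$$t^{-6/5}\le w(t)^2\le M/t,\qquad|(w^2)'(t)|\le M/t^2,\qquad\int_1^\infty w^2\le M.\tag{2.2}$$
For $1\le n<P$, the terms with $n/2\le k\le n$ give $w(n)^2\ge4B\alpha_n$, because the weights are nonincreasing. Put $r(t)=r_{\lfloor t\rfloor}$. If such an $n$ is bad, then
$$r(t)\le r_n\le w(n)/2\le w(t)\qquad(n\le t\le2n).\tag{2.3}$$

**(II) The modulus of the first coordinate.** Fix $g\in(1,1.1]$ with $L(1-g^{-2})\le\delta/4$. Call an integer $l$ *low* if $l\ge0$ and $r(g^l)\le w(g^l)$. Set $\psi_l=1$ if $l-1$ is low, or if both $l-2$ and $l$ are low. Otherwise set $\psi_l=0$.

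Fix a smooth nondecreasing $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Define
$$h(g^{l+\tau})=\big(\psi_l+(\psi_{l+1}-\psi_l)\chi(\tau)\big)^2\qquad(l\ge0,\ 0\le\tau\le1).$$
Then $h$ is smooth on $[1,\infty)$, and
$$0\le h\le1,\qquad|h'|\le M\sqrt h/t,\qquad|h''|\le M/t^2.\tag{2.4}$$
Write $h_n=h(n)$, $w_n=w(n)$ and $D_n=\int_n^{n+1}\max(-h',0)$. For $n\ge n_0$ we have
$$h_n>0\ \Longrightarrow\ r_n\le2w_n,\qquad\qquad D_n>0\ \Longrightarrow\ r_n\ge w_n/2.\tag{2.5}$$

Indeed, if $h$ is positive somewhere on $[g^l,g^{l+1}]$, then $l-1$ or $l$ is low. Together with (2.1) and the monotonicity of $r$, this gives the first implication. For the second, suppose that $h'(t)<0$ at some $t\in[n,n+1]\cap[g^l,g^{l+1}]$. Then $\psi_l=1$ and $\psi_{l+1}=0$. It follows successively that $l$ is not low, that $l-1$ is low, and that $l+1$ is not low. Since $n\le g^{l+1}\le2n$, we obtain
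$$r_n\ge r(g^{l+1})>w(g^{l+1})\ge w_n/2.$$

Next, let $E$ be the union of the intervals $[n,n+1)$ over all bad $n\in J$. If $t\in E$ and $g^l\le g^2t<g^{l+1}$, then $l-1$ and $l$ are low by (2.3). Hence $h(g^2t)=1$.

Put $\tilde\alpha(t)=\alpha_{\lfloor t\rfloor}$ on $[0,P)$ and $\tilde\alpha(t)=0$ afterwards. This function is nonincreasing, so
$$\begin{aligned}\int_{n_0}^P\tilde\alpha h&\ge\int_E\tilde\alpha(g^2t)\,dt\ge\int_E\tilde\alpha-\int_0^\infty\big(\tilde\alpha(t)-\tilde\alpha(g^2t)\big)\,dt\\&\ge\delta-n_0\alpha_0-L(1-g^{-2})\ge\delta/2.\end{aligned}\tag{2.6}$$

**(III) The trajectory.** Define $\zeta(t)\in L^2(0,\infty)$ by $\zeta(t)(\xi)=2t\sqrt\xi\,e^{-t\xi}$. Then
$$\Gamma(t,s):=\langle\zeta(t),\zeta(s)\rangle=\frac{4ts}{(t+s)^2}=1-\frac{(s-t)^2}{(s+t)^2}.$$
In particular, $\|\zeta\|=1$, $\|\zeta'\|\le M/t$ and $\|\zeta''\|\le M/t^2$. Put
$$\vartheta(t)=t^{-1/5},\qquad z(t)=h(t)e^{-i\vartheta(t)},$$
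$$N(t)=\Lambda^2+\Lambda\int_t^\infty w^2,\qquad\rho(t)=\sqrt{N(t)-h(t)^2},\qquad y(t)=\big(z(t),\rho(t)\zeta(t)\big).$$
Let $y_n,z_n,\vartheta_n$ be the values at $t=n$. Note that $\|y(t)\|^2=N(t)$. For large $\Lambda$, (2.2) and (2.4) give
$$\Lambda/2\le\rho\le\|y\|\le2\Lambda,\qquad|z'|+|\rho'|\le M/t,\qquad|z''|+|\rho''|\le M/t^2.\tag{2.7}$$
Hence $\|y'\|\le M\Lambda/t$ and $\|y''\|\le M\Lambda/t^2$.

For $n\in J$ and $t\in[n,n+1]$ we have $|\langle\mathbf e,y_{n+1}\rangle-h(t)|\le Mn_0^{-2/5}$. So (2.6) proves (a).

Set $\beta_n=\arctan r_n$. The first coordinate $q_n$ of $v_n$ satisfies
$$q_n=h_n\cos\beta_n\,e^{-i(\vartheta_n+\beta_n)},\qquad z_n-q_n=ir_nq_n,\qquad|z_n-q_n|=h_n\sin\beta_n\le2w_n.$$
Since $w_n\ge n^{-3/5}$ and $n_0$ is large,
$$\|d_n\|\le2w_n+M\Lambda/n\le3w_n,\qquad|q_n-h_n|\le2w_n+\vartheta_n.\tag{2.8}$$
This proves (d).

We also need the estimate
$$D_n\le\tfrac18h_n\beta_n\vartheta_n+Mw_n^2.\tag{2.9}$$
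It is trivial if $D_n=0$. Otherwise $\beta_n\ge r_n/2\ge w_n/4$ by (2.5), and (2.4) gives
$$D_n\le\frac{M\sqrt{h_n}}n+\frac M{n^2}\le\frac18h_n\beta_n\vartheta_n+\frac M{n^2w_n\vartheta_n}+\frac M{n^2}.$$
Now (2.9) follows from $n^2w_n^3\vartheta_n\ge1$ and $n^{-2}\le w_n^2$.

**(IV) The effect of the resolvents.** Fix $n<m$ in $J$, and put
$$\sigma=\frac{m-n}m,\qquad\theta=\vartheta_n-\vartheta_m,\qquad\beta=\beta_n-\beta_m.$$
The angles $\theta,\beta$ are small and nonnegative. Since $\min\{1,(m-n)/n\}\le2\sigma$, the derivative bounds give
$$|h_n-h_m|+\theta\le M\sigma,\qquad\|(y_{n+1}-y_n)-(y_{m+1}-y_m)\|\le M\Lambda\sigma/n\le\sigma w_n.$$
Put $Q=|r_nq_n-r_mq_m|^2$. Then
$$\tfrac18\|d_n-d_m\|^2\le\tfrac14Q+\tfrac14\sigma^2w_n^2.\tag{2.10}$$
Expand the square of $z_n-z_m=(q_n-q_m)+i(r_nq_n-r_mq_m)$, and use $(r_n-r_m)\cos\beta_n\cos\beta_m=\sin\beta$. This gives
$$\|v_n-v_m\|^2-\|y_n-y_m\|^2=2h_nh_m\sin\beta\,\sin(\theta+\beta)-Q.\tag{2.11}$$
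Moreover,
$$Q=(h_n\sin\beta_n-h_m\sin\beta_m)^2+2h_nh_m\sin\beta_n\sin\beta_m\big(1-\cos(\theta+\beta)\big).$$
Choose $k\in\{n,m\}$ with $h_k=\max(h_n,h_m)$. By (2.5),
$$|h_n\sin\beta_n-h_m\sin\beta_m|\le\min(h_n,h_m)\beta+|h_n-h_m|r_k\le\sqrt{h_nh_m}\,\beta+M\sigma w_n.$$
Again by (2.5), the second term of $Q$ is at most $8w_n^2h_nh_m(\theta^2+\beta^2)$. Using $(a+b)^2\le\frac54a^2+5b^2$ and the smallness of $w_n$, we find
$$Q\le\tfrac43h_nh_m\beta^2+M\sigma^2w_n^2.$$
For small angles, $2\sin\beta\sin(\theta+\beta)\ge\frac53\beta(\theta+\beta)$. Thus (2.10) and (2.11) imply
$$\|v_n-v_m\|^2-\|y_n-y_m\|^2-\tfrac18\|d_n-d_m\|^2\ge h_nh_m\beta\theta-M\sigma^2w_n^2.\tag{2.12}$$

**(V) Proof of (b).** Let $\Phi(t,s)=\|y(t)-y(s)\|^2$ and $\partial=\partial_t+\partial_s$. Put
$$G=\|y_n-y_m\|^2-\|y_{n+1}-y_{m+1}\|^2=-\int_0^1\partial\Phi(n+\tau,m+\tau)\,d\tau.$$
It suffices to show that $G+h_nh_m\beta\theta$ dominates the term $M\sigma^2w_n^2$ in (2.12). Below, $t=n+\tau$ and $s=m+\tau$. We have
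$$\partial\Gamma=\frac{4(s-t)^2}{(s+t)^3},\qquad|\partial(\rho(t)\rho(s))|\le\frac{M\Lambda}n.$$

*Case 1: $m\le2^{16}n$.* Write
$$\Phi=|z(t)-z(s)|^2+(\rho(t)-\rho(s))^2+2\rho(t)\rho(s)(1-\Gamma).$$
By (2.7), applying $\partial$ to the first two terms gives at most $M\sigma^2/n$. Also, $1-\Gamma\le\sigma^2$ and $\partial\Gamma\ge c\sigma^2/n$. Therefore
$$G\ge(c\Lambda^2-M\Lambda)\sigma^2/n.$$
Since $w_n^2\le M/n$, this suffices for large $\Lambda$.

*Case 2: $m>2^{16}n$.* Write instead
$$\Phi=N(t)+N(s)-2h(t)h(s)\cos(\vartheta(t)-\vartheta(s))-2\rho(t)\rho(s)\Gamma.$$
First, $-\partial(N(t)+N(s))\ge\Lambda w_n^2/4$. Second, the cosine lies in $[0,1]$ and increases with $\tau$, because $\vartheta$ is convex and decreasing. Hence, by (2.4),
$$\partial\big[h(t)h(s)\cos(\vartheta(t)-\vartheta(s))\big]\ge-h_m\max(-h'(t),0)-M/m.$$
Third, $\Gamma\le Mn/m$ and $\partial\Gamma\ge c/m$, so
$$\partial[\rho(t)\rho(s)\Gamma]\ge(c\Lambda^2-M\Lambda)/m.$$
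For large $\Lambda$ these three estimates give
$$G\ge\Lambda w_n^2/4-2h_mD_n.$$
If $h_mD_n>0$, then both implications in (2.5) apply. Together with (2.1) they give
$$\beta_m\le2w_m\le w_n/8\le\beta_n/2.$$
Thus $\beta\ge\beta_n/2$. Since also $\theta\ge\vartheta_n/2$, (2.9) yields
$$2h_mD_n\le h_nh_m\beta\theta+Mw_n^2.$$
The same inequality is trivial if $h_mD_n=0$. Consequently $G+h_nh_m\beta\theta\ge(\Lambda/4-M)w_n^2$, which suffices for large $\Lambda$.

**(VI) Proof of (c).** We have
$$\|v_n\|^2-\|y_{n+1}\|^2=N(n)-N(n+1)-h_n^2\sin^2\beta_n\ge(\Lambda/4-4)w_n^2.$$
Furthermore, by (2.9),
$$\begin{aligned}\langle\mathbf e,y_{n+1}-v_n\rangle&\ge-D_n+h_n\big(\cos\vartheta_n-\cos(\vartheta_n+\beta_n)\big)\\&\ge-D_n+\tfrac12h_n\beta_n\vartheta_n\ge-Mw_n^2.\end{aligned}$$
With (2.8), these show that the right side of (c) exceeds the left by at least $(\Lambda/4-M)w_n^2>0$. The claim is proved.

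**(VII) The mapping $T$.** We return to the original indices. Choose mutually orthogonal copies $H_1,H_2,\dots$ of $L^2(0,\infty)$ in $H'$. Apply the claim successively in $\mathbb C\oplus H_\nu$, with $\varepsilon=\varepsilon_\nu\le1$, to obtain intervals $J_\nu$ with $\min J_{\nu+1}>\max J_\nu+1$.

Suppose that $m\in J_\nu$ and that $n$ belongs to an earlier interval. By (d), both $v_m$ and $y_{m+1}$ are within $2\varepsilon_\nu$ of a point $\lambda\mathbf e+\xi$ with $\lambda\in[0,1]$ and $\xi\in H_\nu$. The vector $\xi$ is orthogonal to $\mathbf e$, $v_n$ and $y_{n+1}$. Hence the right side of (b) minus its left side equals
$$\|v_n-\lambda\mathbf e\|^2-\|y_{n+1}-\lambda\mathbf e\|^2-\tfrac18\|d_n\|^2+O(\Lambda\varepsilon_\nu).$$
By (c), the main term has a positive minimum over $\lambda\in[0,1]$ and the finitely many earlier $n$. We can therefore choose the $\varepsilon_\nu$ inductively so that (b) holds for all $n,m\in\bigcup J_\nu$.

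Inequality (b) can be rewritten as
$$\tfrac98\|d_n-d_m\|^2\le2\langle v_n-v_m,d_n-d_m\rangle.$$
Likewise, (c) with $\lambda=0$ gives $\frac98\|d_n\|^2\le2\langle v_n,d_n\rangle$. Thus
$$S0=0,\qquad Sv_n=v_n-\tfrac98d_n$$
is a well-defined nonexpansive mapping. Extend it to $H$ by Lemma 1.3. Then $T=\frac19I+\frac89S$ satisfies $T0=0$ and $TT_{r_n}y_n=y_{n+1}$ for all $n\in\bigcup J_\nu$.

**(VIII) Failure of convergence.** Let $f\equiv a=16\Lambda^2\delta^{-1}\mathbf e$. Since $0\in\Omega\subset\{0\}\oplus H'$, we have $x_*=0$.

Suppose that $\limsup\langle\mathbf e,x_n\rangle\le0$. Then $x_n\to0$ by Lemma 1.4, and so $Tu_n\to0$. For $n\in J_\nu$,
$$x_{n+1}-y_{n+1}=(Tu_n-Tv_n)+\alpha_n(a-Tu_n),$$
whence
$$\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2+2\alpha_n\langle a-Tu_n,x_{n+1}-y_{n+1}\rangle.$$
Sum over $J_\nu$ and let $\nu\to\infty$. From (a) and $\alpha(J_\nu)\le L$ we get
$$0\le4\Lambda^2-2\sum_{n\in J_\nu}\alpha_n\langle a,y_{n+1}\rangle+o(1)\le-4\Lambda^2+o(1),$$
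which is impossible. Hence $\limsup\langle\mathbf e,x_n\rangle>0$.

Finally, $\|x_n-u_n\|^2\ge r_n^2\langle\mathbf e,x_n\rangle^2/(1+r_n^2)$. If (AM) holds, (1.5) therefore forces $\liminf|\langle\mathbf e,x_n\rangle|=0$, and $\{x_n\}$ has no weak limit. $\square$

The matching convergence theorem does not require monotone parameters.

**Theorem 2.2.** *Suppose that $\alpha_n/\alpha_{n+1}\to1$ or $\sum|\alpha_{n+1}-\alpha_n|<\infty$. The parameters are admissible in $H$ in each of the following cases:*

*(i) (HM) holds;*

*(ii) $\dim H<\infty$, $\sum|r_{n+1}-r_n|<\infty$, and (AM) holds.*

**Proof.** Let $\{I_j\}$ be a window sequence, and write
$$E_jb_n=\frac1{\alpha(I_j)}\sum_{n\in I_j}\alpha_nb_n.$$
Either assumption on the weights gives $\sum_{I_j}|\alpha_{n+1}-\alpha_n|\to0$. By summation by parts, $E_j(b_{n+1}-b_n)\to0$ for every bounded sequence $\{b_n\}$. By (1.5) and $\alpha_n\to0$, we also have $E_j\|x_n-u_n\|\to0$.

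It therefore suffices to show that every weak cluster point $p$ of $\{E_ju_n\}$ lies in $\Omega$. Indeed, (1.6) then follows from $\langle f(x_*)-x_*,p-x_*\rangle\le0$. We use three steps. Fix $M$ with $\|x_{n+1}-Tu_n\|\le M\alpha_n$.

**(I) We show that $p\in F(T)$.** We have $p\in C$ and
$$\|u_{n+1}-Tp\|\le\|u_n-p\|+M\alpha_n+\|x_{n+1}-u_{n+1}\|.$$
Squaring, averaging and shifting the index, we obtain
$$\limsup_jE_j\big(\|u_n-Tp\|^2-\|u_n-p\|^2\big)\le0.$$
The bracket is a continuous affine function of $u_n$. Hence $\|p-Tp\|^2\le0$.

**(II) We show that $p\in EP(\phi)$ in case (i).** For $y\in C$, (A2) and (1.2) give a constant $M_y$ with
$$\phi(y,u_n)\le M_y\|x_n-u_n\|/r_n.\tag{2.13}$$
Fix $B>0$, and let $\bar u_j$ be the weighted mean of $u_n$ over $G_j=\{n\in I_j:r_n^2>B\alpha_n\}$. By (1.4), $\alpha(I_j\setminus G_j)\to0$, so $\bar u_j-E_ju_n\to0$. Convexity and the Cauchy–Schwarz inequality yield
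$$\phi(y,\bar u_j)\le\frac{M_y}{\sqrt{B\,\alpha(G_j)}}\Big(\sum_{n\in I_j}\|x_n-u_n\|^2\Big)^{1/2}.$$
By (1.5) and weak lower semicontinuity, $\phi(y,p)\le M'_y/\sqrt B$ with $M'_y$ independent of $B$. Let $B\to\infty$ and apply Lemma 1.2.

**(III) We show that $p\in EP(\phi)$ in case (ii).** Since $EP(\phi)$ is closed and convex, it is enough to prove that
$$\eta:=\limsup_n\operatorname{dist}(u_n,EP(\phi))=0.$$
Let $m_j\to\infty$ realize this upper limit. Fix $\varepsilon>0$, and choose intervals $W_j$ ending at $m_j$ with $\alpha(W_j)\to\varepsilon$.

For fixed $K$, put $\underline r_n=\min_{0\le k\le K}r_{n+k}$. The sequence $\{r_n\}$ is bounded, and
$$\sum_n(r_n^2-\underline r_n^2)\le K\sum_n|r_{n+1}^2-r_n^2|<\infty.$$
So (AM) gives $\sum_{W_j}\underline r_n^2\to\infty$. On the other hand, (1.5) shows that
$$\sum_{n\in W_j}\underline r_n^2\sum_{k=0}^K\frac{\|x_{n+k}-u_{n+k}\|^2}{r_{n+k}^2}$$
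is bounded in $j$. Hence the minimum of the inner sum over $W_j$ tends to zero. By a diagonal argument and compactness, after passing to a subsequence there are $n_j\in W_j$ such that, for every $k\ge0$,
$$(x_{n_j+k}-u_{n_j+k})/r_{n_j+k}\to0,\qquad u_{n_j+k}\to p_k.$$
Then $p_k\in EP(\phi)$ by (2.13) and Lemma 1.2, and $p_{k+1}=Tp_k$ by (1.2). Every resolvent fixes $p_{k+1}$, so for all $j$ and $k$,
$$\|u_{n_j+k+1}-p_{k+1}\|\le\|x_{n_j+k+1}-Tp_k\|\le\|u_{n_j+k}-p_k\|+M\alpha_{n_j+k}.$$
It follows that
$$\operatorname{dist}(u_{m_j},EP(\phi))\le\|u_{n_j}-p_0\|+M\alpha(W_j).$$
Thus $\eta\le M\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

Case (i) includes every sequence with $\inf r_n>0$, so it contains Theorem 2.1 of [6]. Combining our two theorems gives the characterization.

**Theorem 2.3.** *Let $\{\alpha_n\}$ and $\{r_n\}$ be nonincreasing.*

*(i) If $2\le\dim H<\infty$, the parameters are admissible in $H$ if and only if (AM) holds.*

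*(ii) If $\dim H=\infty$, the parameters are admissible in $H$ if and only if (HM) holds.*

**Proof.** Both sequences have bounded variation, so sufficiency follows from Theorem 2.2. Necessity in (ii) follows from Theorem 2.1.

For necessity in (i) we use the data of [7, Example 5.2]. Take $\phi$ from (1.1), $T=P_{\mathbb R\mathbf e}$, $f\equiv\mathbf e$ and $x_0=0$. Then $x_*=0$ and $x_n=s_n\mathbf e$, where $s_n\ge0$ and
$$s_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+r_n^2}s_n\ge s_n+\alpha_n-(\alpha_n+r_n^2)s_n.$$
Summing over a window gives
$$\alpha(I_j)\le\Big(1+\alpha(I_j)+\sum_{n\in I_j}r_n^2\Big)\sup_{n\ge\min I_j}s_n.$$
Hence $s_n\to0$ implies (AM). $\square$

The two conditions are different, even for parameters given by elementary formulas.

**Theorem 2.4.** *Put $\ell_n=\log(n+3)$ and*
$$\alpha_n=\frac1{(n+3)\ell_n},\qquad r_n^2=\alpha_n\,\ell_n^{\,\sin\sqrt{\ell_n}}.$$
*Both sequences decrease to zero, and they satisfy all parameter conditions of [6, Theorem 2.1] except $\inf r_n>0$. They are admissible in $\mathbb R^d$ for every $d$. Nevertheless, there is a problem in $\ell^2$, with $\phi$ given by (1.1), $T$ averaged, $f$ constant and $\Omega\ne\emptyset$, for which $\{x_n\}$ has no weak limit for any $x_0$.*

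**Proof.** The assertions about $\alpha_n$ are clear. We have $\log r_n^2=-s+(\sin\sqrt s-1)\log s$ at $s=\ell_n>1$. The derivative of this function is at most $-1+(\log s)/(2\sqrt s)<0$. Hence $r_n$ decreases to zero and has bounded variation.

Put $\tau_n=\sqrt{\ell_n}$. Then $\tau_{n+1}-\tau_n\to0$ and $\alpha_n\sim2(\tau_{n+1}-\tau_n)/\tau_n$. A window sequence thus corresponds to intervals $[\tau,\tau']$, carrying the measure $2\,dt/t$, with $\tau\to\infty$ and $\tau'/\tau$ bounded away from $1$ and $\infty$.

The indices with $\sin\tau_n\ge1/2$ therefore carry asymptotically one third of the weight of a window. For them $r_n^2\ge\alpha_n\sqrt{\ell_n}$, so (AM) holds. The indices with $\sin\tau_n\le0$ carry asymptotically one half of the weight. For them $r_n^2\le\alpha_n$, so (HM) fails. Now apply Theorems 2.2(ii) and 2.1. $\square$

**Remark 2.5.** All four theorems also hold for the method of [8], where $f(x_n)$ replaces $f(u_n)$. The convergence proofs use only that the viscosity term lies within $\kappa\|x_n-x_*\|$ of $f(x_*)$, and the counterexamples have constant $f$. The mapping in Theorem 2.1 is averaged, so it belongs to the class treated in [7]. Hence, for nonincreasing parameters in infinite dimension, any sufficient condition replacing (1.3) for that class must still imply (HM).
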